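\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\WR}{\mathrm{WR}_{n,\alpha}}

\title{A Short Proof of the Width Theorem\\ for the Distribution-free Median Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical order-statistic interval for a median is valid for every distribution, and it underlies the inference methods HulC and GHulC. Paul and Kuchibhotla showed that, when the density at the median is zero or infinite, the ratio of its width to the oracle Wald width has a non-degenerate limit. They also gave a finite-sample form of this result. Their proof rests on a finite-sample Bahadur representation, sharp binomial inequalities and a beta tail bound. We give a short proof that uses none of these. Rotating the uniform sample turns the Bahadur remainder into the deviation of one order statistic of low rank, and a pointwise comparison of two densities locates the binomial quantile. The failure probability improves from $1350n^{-2}$ to $6n^{-2}$, and the leading factor becomes explicit. For an infinite density we show that this factor has to grow with $n$, and we find its exact order. The same lemmas give the limiting width of GHulC.
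\end{abstract}

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.)\ with distribution function $F$ and median $\theta_0$. Two order statistics, with ranks read off the binomial distribution, enclose $\theta_0$ with at least a prescribed probability whatever $F$ is \citep{ST}. Applying this interval to estimators computed on disjoint batches of data gives HulC \citep{KBW} and its generalization GHulC \citep{PK}. The width of the median interval therefore governs the efficiency of both methods.

The central result of \citet{PK}, their Theorem~3, describes this width when $F(\theta_0+h)-F(\theta_0)$ behaves like $M|h|^\rho\sgn(h)$. It approximates the normalized width by an explicit function of one binomial count, with a finite-sample error bound. It follows that the limit is random unless $\rho=1$.

Their proof imports three results. The inequalities of \citet{ZS}, combined with quartic bounds on the Kullback--Leibler divergence, locate the two ranks. A beta tail bound of \citet{Du} localizes the two endpoints. The Bahadur representation in \citet[Theorem~6.3.1]{Re} then linearizes each endpoint through its own binomial count, and further Chernoff bounds compare the two counts.

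We prove the theorem from three elementary lemmas, quoting only Hoeffding's inequality and the central limit theorem. Our contributions are the following.
\begin{enumerate}
\item We join the ends of $[0,1]$ and move the origin to a fixed point near the endpoints of the interval. The rotated sample is still uniform, and the endpoints become order statistics of rank about $\sqrt n$. One Chernoff bound then linearizes and localizes both endpoints, through the same count.
\item We locate the ranks by comparing the density of an exponential order statistic with a Gaussian density. Normalizing constants cancel, so Stirling's formula is not needed.
\item We obtain smaller numerical constants and an explicit leading factor. For $\rho<1$ the original leading constant is infinite as defined. Ours is finite, and its growth in $n$ is the least possible.
\item We give short derivations of the coverage and the limiting width of GHulC.
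\end{enumerate}

\paragraph{Organization.} Section~\ref{sec:ci} defines the interval, Section~\ref{sec:width} states the width theorem, Section~\ref{sec:ghulc} treats GHulC, and Section~\ref{sec:end} concludes. Earlier work and the origin of our tools are discussed in Section~\ref{app:lit}. The whole proof of the width theorem is in Sections~\ref{app:aux} and~\ref{app:main}.

The miscoverage level is $\alpha\in(0,1)$. We write $\Phi$ for the standard normal distribution function, $Z$ for a standard normal variable, $F^{-1}(q)=\inf\{x:F(x)\ge q\}$, and
\[
z=\Phi^{-1}(1-\alpha/2),\qquad \ell=\log n,\qquad \lambda=\log(2/\alpha),\qquad L=\ell+\lambda=\log(2n/\alpha).
\]

\section{The Confidence Interval for Median}\label{sec:ci}

Let $n\ge\log_2(2/\alpha)$ and $Y\sim\mathrm{Bin}(n,1/2)$. Define the integers $r,s,d$ by
\begin{equation}\label{eq:ranks}
\PP(Y\le r-1)\le\alpha/2<\PP(Y\le r),\qquad s=n+1-r,\qquad d=s-r.
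\end{equation}
Then $1\le r<s\le n$, and the distribution-free interval is $[X_{(r)},X_{(s)}]$. In the notation of \citet{PK}, $r=\lfloor n/2\rfloor-c_{n,\alpha}$ and $s=\lceil n/2\rceil+c_{n,\alpha}+1$. We need one fact about these ranks, proved in Section~\ref{app:aux}.

\begin{lemma}\label{lem:rank}
For all $n\ge\log_2(2/\alpha)$, we have $|d-z\sqrt n|\le 3+z^2$.
\end{lemma}

\section{Width Analysis}\label{sec:width}

We assume that, for some positive constants $M,C,\rho,\Delta,\eta$,
\begin{equation}\label{eq:A}
\bigl|F(\theta_0+h)-F(\theta_0)-M|h|^\rho\sgn(h)\bigr|\le C|h|^{\rho+\Delta}\qquad\text{for }|h|<\eta .
\end{equation}
The density at $\theta_0$ is then zero if $\rho>1$ and infinite if $\rho<1$. Put
\begin{gather*}
\delta=\Delta/\rho,\qquad \zeta=(M/2)\min\bigl\{\eta^\rho,(M/(2C))^{1/\delta}\bigr\},\qquad \gamma=\min\{1,1/\rho\},\\
g(x)=|x|^{1/\rho}\sgn(x),\qquad \mathscr G(x,y)=g(x)-g(x-y).
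\end{gather*}
The benchmark is the Wald interval of an oracle who knows $M$ and $\rho$. Its width is the denominator of the width ratio
\[
\WR=\frac{X_{(s)}-X_{(r)}}{2g\bigl(z/(2M\sqrt n)\bigr)} .
\]

\subsection{The width theorem}

\begin{theorem}\label{thm:main}
Let $X_1,\ldots,X_n$ be i.i.d.\ from a continuous $F$ that has median $\theta_0$ and satisfies~\eqref{eq:A}. Define
\begin{gather*}
S=\#\{i:F(X_i)\le s/n\},\qquad Q=\Bigl(\frac sn-\frac12\Bigr)-\frac{S-s}{n},\\
\varepsilon_1=\frac{12\,\ell^{3/4}}{n^{1/4}}+\frac{C}{n^{\delta/2}}\Bigl(\frac{14\sqrt L}{M}\Bigr)^{1+\delta},\qquad
\varepsilon_2=\frac{4\lambda^{3/4}}{n^{1/4}},\\
K=\begin{cases}z^{-1/\rho},&\rho\ge1,\\ z^{-1/\rho}\rho^{-1}(28\sqrt L)^{1/\rho-1},&\rho<1.\end{cases}
\end{gather*}
If $n\ge49L/\zeta^2$, then with probability at least $1-6n^{-2}$,
\begin{equation}\label{eq:finite}
\Bigl|\WR-\frac{n^{1/(2\rho)}}{2^{1-1/\rho}z^{1/\rho}}\,\mathscr G\bigl(Q,z/\sqrt n\bigr)\Bigr|\le K\bigl(2\varepsilon_1^\gamma+\varepsilon_2^\gamma\bigr).
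\end{equation}
For fixed $F$ and $\alpha$, as $n\to\infty$,
\begin{equation}\label{eq:limit}
\WR\xrightarrow{d}\tfrac12\,\mathscr G(Z/z+1,\,2).
\end{equation}
\end{theorem}

\paragraph{Outline of the proof.} The variables $U_i=F(X_i)$ are uniform, and $S$ of them lie below $s/n$. So $U_{(k)}$ lies about $k-S$ sample points to the right of $s/n$. The rotation shows that this displacement is $(k-S)/n$, up to an error of order $(\sqrt{|k-S|\ell}+\ell)/n$. Together with Lemma~\ref{lem:rank}, this gives $U_{(s)}-1/2\approx Q$ and $U_{(r)}-1/2\approx Q-z/\sqrt n$. It remains to apply $F^{-1}(1/2+u)\approx\theta_0+g(u/M)$.

\begin{remark}[Comparison with the original statement]\label{rem:compare}
Theorem~3 of \citet{PK} asserts~\eqref{eq:limit} and bounds the left side of~\eqref{eq:finite}, with probability at least $1-1350n^{-2}$, by
\begin{equation}\label{eq:PK}
\max\{2,C_{\rho,\alpha}\}\,(2e_1^\gamma+e_2^\gamma).
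\end{equation}
Here $e_1$ is $\varepsilon_1$ with $208$ in place of $12$, and $e_2=4.2\lambda^{1/4}L^{1/2}n^{-1/4}+9.5\sqrt{\ell/n}\ge\varepsilon_2$. Their further conditions $n\ge\log_2(2/\alpha)$ and $n\ge4z^2$ follow from ours, because $\zeta\le1/2$ (Lemma~\ref{lem:inv}). Thus Theorem~\ref{thm:main} gives their theorem with $C_{\rho,\alpha}=K$, for all $\rho>0$ and all $\alpha$ at which the ratio is defined. If $\rho\ge1$, then $K$ depends only on $\rho$ and $\alpha$. If also $\alpha\le0.6$, then $K\le2$, so~\eqref{eq:PK} is valid whatever value is given to $C_{\rho,\alpha}$.
\end{remark}

\begin{remark}[Unequal one-sided constants]
Suppose that~\eqref{eq:A} holds with $M_-$ for $h<0$ and $M_+$ for $h>0$, as in Theorem~4 of \citet{PK}. Put $M=\min\{M_-,M_+\}$ and replace $g(v/M)$ by $\bar g(v)=g(v/M_{\sgn(v)})$ throughout the proof. Lemma~\ref{lem:inv} is unaffected, and the increments of $\bar g$ are at most those of $g(\cdot/M)$. The oracle width is at least half its former value. Hence~\eqref{eq:finite} holds with $2K$ in place of $K$ and with the centering term
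\[
\frac{\bar g(W)-\bar g(W-z)}{\bar g(z/2)-\bar g(-z/2)},\qquad\text{where}\quad W=\sqrt n\,Q\xrightarrow{d}\frac{Z+z}{2}.
\]
\end{remark}

\subsection{Sharpness of the leading factor}

For $\rho<1$, equation (E.69) of \citet{PK} defines $C_{\rho,\alpha}$ through a positive power of a supremum over $n$. The terms of that supremum exceed $\sqrt{3\log n}$, so the constant is infinite. Our $K$ is finite but grows with $n$. The next result, proved in Section~\ref{app:sharp}, shows that this growth is necessary, as is the growth of $K$ when $\alpha\to1$.

\begin{prop}\label{prop:sharp}
Suppose that, under the hypotheses of Theorem~\ref{thm:main}, the bound~\eqref{eq:PK} always holds with probability at least $1-1350n^{-2}$ when $C_{\rho,\alpha}$ is replaced by a number $C^*=C^*(\rho,\alpha,n)$.
\begin{enumerate}
\item If $\rho<1$ and $\alpha$ are fixed, then $\liminf_{n\to\infty}C^*/(\log n)^{(1/\rho-1)/2}>0$.
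\item If $\rho\ge1$ and a sufficiently large $n$ are fixed, then $\liminf_{\alpha\to1}z^{1/\rho}C^*>0$.
\end{enumerate}
\end{prop}

\section{Application to Generalized HulC}\label{sec:ghulc}

Split $N$ independent observations into $B\ge\log_2(2/\alpha)$ batches, giving independent estimators $\widehat\theta_1,\ldots,\widehat\theta_B$ of a target $\theta_0$. Take $n=B$ in~\eqref{eq:ranks}. Independently of the data, choose $(r^*,s^*)$ at random from the two pairs $(r,s)$ and $(r+1,s-1)$, so that $\PP(r^*\le Y<s^*)=1-\alpha$. The GHulC interval is $\widehat{\mathrm{CI}}=[\widehat\theta_{(r^*)},\widehat\theta_{(s^*)}]$. The two results below correspond to Theorems~5 and~7 of \citet{PK} and are proved in Section~\ref{app:ghulc}.

\subsection{Coverage of GHulC}

\begin{theorem}\label{thm:cover}
Let $\mathcal E\ge0$, and suppose that $\PP(\widehat\theta_j\le\theta_0)$ and $\PP(\widehat\theta_j\ge\theta_0)$ are at least $1/2-\mathcal E$ for every $j$. Then
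\[
\PP(\theta_0\notin\widehat{\mathrm{CI}})\le\alpha\cosh(2B\mathcal E)\le\alpha\bigl(1+2B^2\mathcal E^2e^{2B\mathcal E}\bigr).
\]
If $\PP(\widehat\theta_j=\theta_0)=0$ for all $j$ and $\PP(\widehat\theta_j\le\theta_0)$ does not depend on $j$, then also $\PP(\theta_0\notin\widehat{\mathrm{CI}})\ge\alpha$.
\end{theorem}

\subsection{Width of GHulC}

\begin{theorem}\label{thm:gwidth}
Let $a_N>0$, and suppose that the variables $a_N(\widehat\theta_j-\theta_0)$ have a common distribution function $F_N$. Assume that $F_N$ satisfies~\eqref{eq:A} at the point $0$ with constants $M_N,C_N,\rho,\Delta,\eta$, and let $\zeta_N$ be the corresponding value of $\zeta$. If $\alpha$ is fixed, $B\to\infty$, $\sqrt B\,(F_N(0)-1/2)\to0$ and $\sqrt B\,\zeta_N\to\infty$, then
\[
a_N(M_N\sqrt B)^{1/\rho}\,\mathrm{Width}(\widehat{\mathrm{CI}})\xrightarrow{d}\mathscr G\bigl((Z+z)/2,\,z\bigr).
\]
\end{theorem}

The condition on $\zeta_N$ is not in the original statement, but the original proof needs it too. It holds whenever $C_N$ and $1/M_N$ are bounded. In the normal case, $\rho=1$, $M_N=1/\sqrt{2\pi}$ and $a_N=\sqrt{N/B}$. The width is then asymptotic to $z\sqrt{2\pi/N}$, which is $\sqrt{\pi/2}$ times the Wald width.

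\section{Conclusions and Future Directions}\label{sec:end}

The width theorem follows from the rotation invariance of a uniform sample, a rough location of one binomial quantile, and the local inversion of $F$. The first and third of these make no use of the level $1/2$, so other quantiles would require only an analogue of Lemma~\ref{lem:rank}. The rotation does rely on a common distribution. It would be useful to have an equally short argument for batches of unequal size.

\begin{thebibliography}{99}\small
\bibitem[Bahadur(1966)]{Ba} R.~R. Bahadur. A note on quantiles in large samples. \emph{Ann. Math. Statist.}, 37:577--580, 1966.
\bibitem[Bohman(1963)]{Bo} H.~Bohman. Two inequalities for Poisson distributions. \emph{Skand. Aktuarietidskr.}, 46:47--52, 1963.
\bibitem[Bretagnolle and Massart(1989)]{BM} J.~Bretagnolle and P.~Massart. Hungarian constructions from the nonasymptotic viewpoint. \emph{Ann. Probab.}, 17:239--256, 1989.
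\bibitem[Carter and Pollard(2004)]{CP} A.~Carter and D.~Pollard. Tusn\'ady's inequality revisited. \emph{Ann. Statist.}, 32:2731--2741, 2004.
\bibitem[D\"umbgen(1998)]{Du} L.~D\"umbgen. New goodness-of-fit tests and their application to nonparametric confidence sets. \emph{Ann. Statist.}, 26:288--314, 1998.
\bibitem[Duttweiler(1973)]{Dt} D.~L. Duttweiler. The mean-square error of Bahadur's order-statistic approximation. \emph{Ann. Statist.}, 1:446--453, 1973.
\bibitem[Feller(1971)]{Fe} W.~Feller. \emph{An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd ed. Wiley, 1971.
\bibitem[Ghosh(1971)]{Gh} J.~K. Ghosh. A new proof of the Bahadur representation of quantiles and an application. \emph{Ann. Math. Statist.}, 42:1957--1961, 1971.
\bibitem[Gribkova and Helmers(2011)]{GH} N.~Gribkova and R.~Helmers. On the Bahadur--Kiefer representation for intermediate sample quantiles. arXiv:1106.2260, 2011.
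\bibitem[Hoeffding(1963)]{Ho} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.
\bibitem[Knight(1998)]{Kn} K.~Knight. Bootstrapping sample quantiles in non-regular cases. \emph{Statist. Probab. Lett.}, 37:259--267, 1998.
\bibitem[Kuchibhotla et~al.(2024)]{KBW} A.~K. Kuchibhotla, S.~Balakrishnan and L.~Wasserman. The HulC: confidence regions from convex hulls. \emph{J. R. Stat. Soc. Ser. B}, 86:586--622, 2024.
\bibitem[Okamoto(1958)]{Ok} M.~Okamoto. Some inequalities relating to the partial sum of binomial probabilities. \emph{Ann. Inst. Statist. Math.}, 10:29--35, 1958.
\bibitem[Paul and Kuchibhotla(2024)]{PK} M.~Paul and A.~K. Kuchibhotla. Inference for median and a generalization of HulC. arXiv:2403.06357, 2024. Numbering follows the version current in January 2027.
\bibitem[Reiss(1989)]{Re} R.-D. Reiss. \emph{Approximate Distributions of Order Statistics}. Springer, 1989.
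\bibitem[Scheff\'e and Tukey(1945)]{ST} H.~Scheff\'e and J.~W. Tukey. Non-parametric estimation. I. Validation of order statistics. \emph{Ann. Math. Statist.}, 16:187--192, 1945.
\bibitem[Serfling(1980)]{Se} R.~J. Serfling. \emph{Approximation Theorems of Mathematical Statistics}. Wiley, 1980.
\bibitem[Slud(1977)]{Sl} E.~V. Slud. Distribution inequalities for the binomial law. \emph{Ann. Probab.}, 5:404--412, 1977.
\bibitem[Zubkov and Serov(2012)]{ZS} A.~M. Zubkov and A.~A. Serov. A full proof of universal inequalities for the distribution function of the binomial law. arXiv:1207.3838, 2012.
\end{thebibliography}

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
\begin{center}\Large\bf Appendix\end{center}

\section{Literature Review}\label{app:lit}

For a positive and finite density, the convergence $\WR\to1$ is classical \citep[Section~2.6.3]{Se}. Non-normal limits of a single sample quantile are treated by \citet{Kn}. The only earlier proof of the width theorem known to us is that of \citet{PK}. We keep its frame: the passage to uniform variables, the power change of variable in~\eqref{eq:A}, and the H\"older continuity of $g$. The limit~\eqref{eq:limit} alone can also be deduced from the representation of \citet{Gh}, which gives no finite-sample bound.

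Lemma~\ref{lem:rot} is a representation of the type introduced by \citet{Ba}. His proof and that of \citet{Re} control the oscillation of the empirical process and then invert. \citet{Dt} computes the mean square of the remainder for uniform samples. The argument closest to ours is that of \citet{GH}, who condition on the number of observations below a fixed level. This leaves two samples of random size, whose conditional means need second-order corrections. The rotation avoids both the conditioning and the corrections. The circular symmetry of uniform samples is itself classical \citep{Fe}, and the square-root form of the Chernoff bound that we use goes back to \citet{Ok}.

Lemma~\ref{lem:rank} is a weak form of Tusn\'ady's inequality, proved by \citet{BM}. Related normal bounds for Poisson and binomial tails are due to \citet{Bo} and \citet{Sl}. Like us, \citet{CP} and \citet{ZS} write the binomial tail as the integral of the density of an order statistic, and Carter and Pollard use the sign of a third derivative. Both papers need Stirling's formula with remainder, and both obtain sharper results than ours. On the exponential scale used below, the comparison with a Gaussian reverses direction exactly at the threshold. This allows us to compare odds and ignore normalizing constants.

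\section{Auxiliary Results}\label{app:aux}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
We first show that
\begin{equation}\label{eq:bin}
2j-n\le\sqrt{2j}\;\Phi^{-1}\bigl(\PP(Y\le j)\bigr)\qquad\text{for }0\le j<n .
\end{equation}
This is trivial for $j=0$, so let $j\ge1$. Then $\PP(Y\le j)$ is the probability that the $(j+1)$-th smallest of $n$ independent standard exponential variables exceeds $\log2$. After subtracting $\log 2$, that order statistic has density proportional to $f$, which we compare with $\varphi$:
\[
f(x)=(2e^x-1)_+^{\,j}\,e^{-nx},\qquad \varphi(x)=e^{(2j-n)x-jx^2}.
\]
The function $\log(f/\varphi)$ and its derivative vanish at $0$. On $x>-\log2$ its second derivative is $2j-2j(2e^{x/2}-e^{-x/2})^{-2}$, which has the sign of $x$. Hence $f\ge\varphi$ on $(0,\infty)$ and $f\le\varphi$ on $(-\infty,0)$. The odds of $(0,\infty)$ are therefore at least as large under $f$ as under $\varphi$. Since $\varphi$ is proportional to a normal density, this says that $\PP(Y\le j)\ge\Phi((2j-n)/\sqrt{2j})$, which is~\eqref{eq:bin}.

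By~\eqref{eq:ranks} and symmetry, $\PP(Y\le r-1)\le\Phi(-z)$ and $\PP(Y\le s-2)<\Phi(z)$. Taking $j=r-1$ and $j=s-2$ in~\eqref{eq:bin} gives
\[
d+1\ge z\sqrt{n-(d+1)},\qquad d-3\le z\sqrt{n+(d-3)} .
\]
Solving these quadratic inequalities gives $d+1\ge z\sqrt n-z^2/2$ and $d-3\le z\sqrt n+z^2$.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $U_1,\ldots,U_n$ be i.i.d.\ uniform on $(0,1)$, with $n\ge3$. Fix $t\in[0,1]$ and let $S=\#\{i:U_i\le t\}$. With probability at least $1-4n^{-2}$,
\[
\bigl|n(U_{(k)}-t)-(k-S)\bigr|\le4\sqrt{|k-S|\,\ell}+8\ell\qquad\text{for all }1\le k\le n .
\]
\end{lemma}

\begin{proof}
Let $T$ be binomial with mean $x>0$, let $j\ge1$, and put $\kappa=\sqrt{j/x}$. Using $1+v\le e^v$ twice,
\[
\EE\,\kappa^{T-j}\le e^{x(\kappa-1)+j(1/\kappa-1)}=e^{-(\sqrt x-\sqrt j)^2}.
\]
By Markov's inequality, this bounds $\PP(T\ge j)$ if $x\le j$, and $\PP(T\le j)$ if $x\ge j$. For a uniform sample $V_1,\ldots,V_n$, we have $nV_{(j)}\le x$ exactly when at least $j$ points lie in $[0,x/n]$. Hence $\PP(|\sqrt{nV_{(j)}}-\sqrt j|>y)\le2e^{-y^2}$ for $y>0$. Take $y=\sqrt{3\ell}$ and sum over $j$. With probability at least $1-2n^{-2}$,
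\begin{equation}\label{eq:low}
|nV_{(j)}-j|\le2y\sqrt j+y^2\qquad\text{for all }1\le j\le n .
\end{equation}

Now rotate. Each of the samples $V_i^+=(U_i-t)\bmod1$ and $V_i^-=(t-U_i)\bmod1$ is i.i.d.\ uniform, and almost surely
\[
U_{(k)}-t=\begin{cases}V^+_{(k-S)},&k>S,\\ -V^-_{(S-k+1)},&k\le S.\end{cases}
\]
When~\eqref{eq:low} holds for both samples, the quantity in the lemma is at most
\[
2y\sqrt{|k-S|+1}+y^2+1\le2y\sqrt{|k-S|}+(y+1)^2\le4\sqrt{|k-S|\,\ell}+8\ell .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inv}
Let $F$ be any distribution function satisfying~\eqref{eq:A}. Then $\zeta\le1/2$, and for $0<|u|<\zeta$ we have $F^{-1}(F(\theta_0)+u)=\theta_0+g(\tilde u/M)$, where
\[
|\tilde u-u|\le C(2|u|/M)^{1+\delta}\le|u|\,(|u|/\zeta)^\delta .
\]
\end{lemma}

\begin{proof}
Put $H(v)=F(\theta_0+g(v/M))-F(\theta_0)$. By~\eqref{eq:A}, $|H(v)-v|\le C(|v|/M)^{1+\delta}$ for $|v|<2\zeta$. Let $\beta=C(2|u|/M)^{1+\delta}$. The definition of $\zeta$ gives $\beta\le|u|(|u|/\zeta)^\delta<|u|$. Thus $|u\pm\beta|<2|u|$, and so
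\[
H(u-\beta)<u<H(u+\beta).
\]
This places $\tilde u$ in $[u-\beta,u+\beta]$. It also shows that $0<F(\theta_0)+u<1$ whenever $0<|u|<\zeta$, which forces $\zeta\le1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{The ranks.} Put $a=\ell^{3/4}n^{-1/4}$ and $b=\lambda^{3/4}n^{-1/4}$. Since $\zeta\le1/2$, we have $n\ge196L$. Hence $n\ge\max\{3,\log_2(2/\alpha)\}$ and $(L/n)^{1/4}\le2/7$. Also $\lambda>\log2$, and $z^2\le2\lambda$ because $1-\Phi(z)\le e^{-z^2/2}$. Lemma~\ref{lem:rank} now gives
\begin{equation}\label{eq:d}
\Bigl|\frac d{\sqrt n}-z\Bigr|\le\frac{7\lambda}{\sqrt n}\le2b,\qquad \frac d{\sqrt n}\le\sqrt{2\lambda}+\frac{\sqrt\lambda}{2}\le2\sqrt\lambda .
\end{equation}

\paragraph{The uniform scale.} The variables $U_i=F(X_i)$ are i.i.d.\ uniform, and $S\sim\mathrm{Bin}(n,s/n)$. Write
\[
A_k=\sqrt n\,\bigl(U_{(k)}-\tfrac12\bigr),\qquad W=\sqrt n\,Q=\frac{d+1}{2\sqrt n}+\frac{s-S}{\sqrt n}.
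\]
With $t=s/n$, and after division by $\sqrt n$, the conclusion of Lemma~\ref{lem:rot} reads
\begin{equation}\label{eq:lin}
\Bigl|A_k-W+\frac{s-k}{\sqrt n}\Bigr|\le4\sqrt{\frac{|k-S|\,\ell}{n}}+\frac{8\ell}{\sqrt n}\qquad\text{for all }k.
\end{equation}
The inequality of \citet{Ho} states that $\PP(|S-s|>x)\le2e^{-2x^2/n}$. So with probability at least $1-6n^{-2}$, both~\eqref{eq:lin} and $|S-s|\le\sqrt{n\ell}$ hold. We work on this event.

For $k=s$, the right side of~\eqref{eq:lin} is at most $4a+8\ell/\sqrt n\le8a$. For $k=r$, it is larger by at most $4\sqrt{d\ell/n}\le6a^{2/3}b^{1/3}\le4a+2b$. Together with~\eqref{eq:d}, this gives
\begin{equation}\label{eq:ends}
|A_s-W|\le12a,\qquad |A_r-(W-z)|\le12a+4b .
\end{equation}
Both $(d+1)/(2\sqrt n)$ and $z$ lie in $[0,2\sqrt\lambda]$, so $|W|$ and $|W-z|$ are at most $2\sqrt\lambda+\sqrt\ell\le\sqrt{5L}$. Since $a,b\le2\sqrt L/7$,
\[
\max\{|A_r|,|A_s|\}\le(\sqrt5+32/7)\sqrt L<7\sqrt L\le\zeta\sqrt n .
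\]

\paragraph{The original scale.} We have $F(\theta_0)=1/2$, and almost surely $X_{(k)}=F^{-1}(U_{(k)})$ and $A_k\ne0$. For $k\in\{r,s\}$, Lemma~\ref{lem:inv} with $u=A_k/\sqrt n$ gives
\begin{equation}\label{eq:back}
X_{(k)}=\theta_0+g\Bigl(\frac{\tilde A_k}{M\sqrt n}\Bigr),\qquad |\tilde A_k-A_k|\le\frac{C}{n^{\delta/2}}\Bigl(\frac{14\sqrt L}{M}\Bigr)^{1+\delta},\qquad|\tilde A_k|\le14\sqrt L .
\end{equation}
By the homogeneity of $g$, the left side of~\eqref{eq:finite} is the absolute value of
\[
\frac{g(\tilde A_s)-g(\tilde A_r)}{2g(z/2)}-\frac{g(W)-g(W-z)}{2g(z/2)} .
\]
For $|x|,|y|\le14\sqrt L$,
\begin{equation}\label{eq:holder}
\frac{|g(x)-g(y)|}{2g(z/2)}\le K|x-y|^\gamma .
\end{equation}
For $\rho<1$ this is the mean value theorem. For $\rho\ge1$, the derivative $g'(x)$ is a non-increasing function of $|x|$. The increment of $g$ over an interval of given length is then largest when the interval is centered at $0$, so $|g(x)-g(y)|\le2g(|x-y|/2)$, as required.

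By~\eqref{eq:ends} and~\eqref{eq:back}, $|\tilde A_s-W|\le\varepsilon_1$ and $|\tilde A_r-(W-z)|\le\varepsilon_1+\varepsilon_2$. Two applications of~\eqref{eq:holder}, with $(\varepsilon_1+\varepsilon_2)^\gamma\le\varepsilon_1^\gamma+\varepsilon_2^\gamma$, prove~\eqref{eq:finite}.

\paragraph{The limit.} Fix $F$ and $\alpha$. The condition on $n$ holds eventually, and the right side of~\eqref{eq:finite} tends to zero. By~\eqref{eq:d}, $d/\sqrt n\to z$ and $s/n\to1/2$, so the central limit theorem for $S$ gives $W\xrightarrow{d}(Z+z)/2$. The centering term in~\eqref{eq:finite} equals $\frac12\mathscr G(2W/z,2)$, a continuous function of $W$. This proves~\eqref{eq:limit}.\qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{Part 1.} Take $\theta_0=0$, $M=C=1$, $\eta=2^{-1/\rho}$ and $\Delta=\rho/4$, so that $\delta=1/4$. Put $u=\frac12\sqrt{\ell/n}$ and $\omega=u^{1/\rho+\delta}$. From one uniform sample, build the two samples
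\[
X_i=g(U_i-\tfrac12),\qquad X_i'=X_i+\omega\,\mathbf 1\{U_i>\tfrac12+u\}.
\]
Both distribution functions are continuous, and the first satisfies~\eqref{eq:A} with no error. They agree for $h\le u^{1/\rho}$. For $u^{1/\rho}<h<\eta$, they differ by at most $h^\rho-(h-\omega)^\rho\le h^{\rho-1}\omega\le h^{\rho+\Delta}$. So the second satisfies~\eqref{eq:A} too. The two samples have the same $Q$ and the same oracle width.

Consider the event $U_{(r)}\le\frac12+u<U_{(s)}$. Pairing the binomial probabilities at $k$ and $n-k$, and using the arithmetic--geometric mean inequality, its probability is
\[
\PP\bigl(r\le\mathrm{Bin}(n,\tfrac12+u)\le n-r\bigr)\ge(1-4u^2)^{n/2}(1-\alpha)\sim(1-\alpha)n^{-1/2}.
\]
For large $n$ this exceeds $2700n^{-2}$, so at some outcome in this event the bound~\eqref{eq:PK} holds for both samples. There the widths differ by $\omega$, and the width ratios differ by a positive constant times $n^{-\delta/2}\ell^{(1/\rho+\delta)/2}$. On the other hand, $2e_1+e_2=O(n^{-\delta/2}\ell^{(1+\delta)/2})$ because $\delta<1/2$. Hence $\max\{2,C^*\}$ is at least a positive constant times $\ell^{(1/\rho-1)/2}$.

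\paragraph{Part 2.} Fix $F$ and $n\ge49\log(4n)/\zeta^2$, and let $\alpha\to1$. The width is at least the smallest spacing of the sample. So, with probability at least $1/2>1350n^{-2}$, the ratio $\WR$ exceeds a fixed positive multiple of $z^{-1/\rho}$. The centering term lies in $[0,1]$, by the bound $|g(x)-g(y)|\le2g(|x-y|/2)$, and $e_1,e_2$ stay bounded. The claim follows.\qed

\section{Proofs of Theorems~\ref{thm:cover} and~\ref{thm:gwidth}}\label{app:ghulc}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $\sigma_j\in\{-1,1\}$ be the sign of $\widehat\theta_j-\theta_0$. The hypothesis allows us to break ties by independent coins so that $\mu_j=\EE\sigma_j$ satisfies $|\mu_j|\le2\mathcal E$. The interval covers $\theta_0$ whenever the number of negative signs lies in $[r^*,B-r^*]$. Let $\phi(\sigma)$ be the conditional probability, given the signs, that this number lies outside that range. Write $\EE_0$ for expectation under fair signs. Then $\phi$ is even and $\EE_0\phi=\alpha$. On expanding the product below, the terms of odd degree vanish, so
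\[
\PP(\theta_0\notin\widehat{\mathrm{CI}})\le\EE_0\Bigl[\phi(\sigma)\prod_j(1+\mu_j\sigma_j)\Bigr]\le\alpha\sum_{k\text{ even}}\binom Bk(2\mathcal E)^k\le\alpha\cosh(2B\mathcal E).
\]
The second upper bound follows from $\cosh x\le1+x^2e^x/2$ for $x\ge0$.

If there are no ties, the first inequality in the display is an equality. If also $\mu_j=\mu\in(-1,1)$ for all $j$, the even part of the product is $(1-\mu^2)^{B/2}\cosh(\operatorname{artanh}(\mu)\sum_j\sigma_j)$. It has mean one under $\EE_0$ and, like $\phi$, is non-decreasing in $|\sum_j\sigma_j|$. Two non-decreasing functions of one variable have non-negative covariance, which gives the lower bound $\alpha$. The case $|\mu|=1$ follows by continuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gwidth}]
Realize $a_N(\widehat\theta_j-\theta_0)$ as $F_N^{-1}(U_j)$ with $U_j$ i.i.d.\ uniform. Define $S$, $A_k$ and $W$ from the $U_j$ as before, with $n=B$. Since $\max_{r\le k\le s}|k-S|=O_P(\sqrt B)$, Lemma~\ref{lem:rank} and~\eqref{eq:lin} give
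\[
(A_{s^*},A_{r^*})=(W,W-z)+o_P(1).
\]
For $k\in\{r^*,s^*\}$, put $u_k=U_{(k)}-F_N(0)$. Then $\sqrt B\,u_k=A_k+o(1)$, and $u_k/\zeta_N\to0$ in probability. Thus Lemma~\ref{lem:inv} applies with probability tending to one, and it gives $\sqrt B\,\tilde u_k=A_k+o_P(1)$. The scaled width equals $g(\sqrt B\,\tilde u_{s^*})-g(\sqrt B\,\tilde u_{r^*})$. The result follows from $W\xrightarrow{d}(Z+z)/2$ and the continuity of $g$.
\end{proof}

\end{document}
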